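# Gradient Methods for Polynomial Optimal Control Problems Can Simulate Every Bounded Polynomial Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimensions, bounded steepest descent sequences for an analytic cost converge. We show that in optimal control they can instead reproduce prescribed dynamics. Given a polynomial vector field and an open set whose forward orbits are uniformly bounded, we construct a control problem with polynomial data on which the iterates are asymptotic to exact orbits of the field, in logarithmic time. This holds for an open set of initial states and all initial controls at a prescribed distance from their bounds. It applies to steepest descent, to the Pironneau–Polak algorithm with Valentine's cosine substitution, and to entropic mirror descent. For one such problem, no accumulation point satisfies the maximum principle. A second construction gives the same universality, in doubly logarithmic time and from an open set of densities, for the selection equation with a symmetric polynomial kernel. Thus the Losert–Akin convergence theorem fails for a continuum of types.

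## 1. Introduction.

Convergence theorems for optimal control algorithms usually describe only accumulation points. Pironneau and Polak [12] proved that those of their dual method of centers are stationary. They also removed bounds on the control by Valentine's substitutions $u=\cos v$ and $u=w^2$, and asserted that a step size restriction makes the accumulation points satisfy the maximum principle. This leaves open what the sequence itself does when the data are as regular as possible, say polynomial.

There is good reason to expect convergence. Łojasiewicz's theorem [8] and its discrete version [1] give convergence of bounded descent sequences for analytic costs in $\mathbb R^n$, and hence for every fixed time discretization. Related theorems cover mirror descent and dual averaging [4], [2]. The finite dimensional counterexamples in [1], [2] are smooth but not analytic. In function spaces, Simon's method [14] works when the Hessian is Fredholm, and it has been applied to control problems with a quadratic control cost [13].

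We show that, without such structure, descent on a polynomial cost can imitate any bounded polynomial flow. Let $\Phi_s$ be the flow of a polynomial vector field whose forward orbits from some open set are uniformly bounded. Theorem (4.3) gives a polynomial problem, affine in the control, and an affine map $P$, such that the computed initial states $\xi^k$ satisfy

$$P\xi^k-\Phi_{\kappa\log(k/k_1)}(\bar y)\to0$$

for some point $\bar y$. The starting state ranges over an open set, and the starting control may be $u\equiv0$. Every $\bar y$ in a prescribed compact set occurs. The accumulation set can therefore be a circle, a torus, or any limit set of the Lorenz equations.

Theorem (4.5) gives an example in which no accumulation point satisfies the maximum principle, contrary to Corollary (5.35) of [12]. On a mesh with $N$ cells, this failure can be made to last for any prescribed power of $N$ iterations. Theorem (5.2) obtains universality with a *quadratic* cost, for a gradient flow of probability densities on a box. With finitely many types, every solution of that equation converges [9].

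The closest earlier result is due to Park and Pego [11]. They found nonconvergent solutions of the nonlocal gradient flow $u_t=-f(u)+\int f(u)$ with cubic $f$. Their initial data are specially constructed, and the finitely valued data, which are dense, give convergent solutions. In our examples the dynamics are encoded in the cost, and nonconvergence survives perturbation of the initial data.

Approximate universality of replicator dynamics is known for games without a potential [3]. Section 5 was suggested by Grandjean's spiralling gradient trajectories for singular metrics [7]. Spurious stationary points of mirror descent are discussed in [5]. In (4.5) we use a slope that is sometimes negative but positive on average, a device we recall from the $C^\infty$ finite dimensional example in [6].

## 2. Flows and an Algorithm Model.

**2.1. Assumption:** $Y$ is a polynomial vector field on $\mathbb R^d$. The solutions of $\dot y=Y(y)$ starting in the open set $\mathcal O$ remain in one bounded set for all positive times. The set $K\subset\mathcal O$ is compact and not empty. □

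In the proofs we make an affine change of coordinates and slow down time by a constant factor, so that the following hold. The solutions starting in $\mathcal O$ remain in $(1,2)^d$. On $Q=[\frac12,3]^d$, the field $Y$ agrees with a smooth field on $\mathbb R^d$ that is bounded by $\frac18$ and has Lipschitz constant at most $\frac14$. We write $\Phi_s$ for the flow of this smooth field. On $\mathcal O$, for $s\ge0$, it is the flow of $Y$.

We need the following standard estimate.

**2.2. Lemma:** Let $\{s_i\}$ be increasing and let $\chi^{i+1}=\Phi_{s_{i+1}-s_i}(\chi^i)+\varepsilon_i$. Then, for $k\le m$,

$$|\chi^k-\Phi_{s_k-s_m}(\chi^m)|\le\sum_{i=k}^{m-1}e^{(s_{i+1}-s_k)/4}|\varepsilon_i|.$$

Similarly, if $\chi(s)\in Q$ and $\dot\chi=Y(\chi)+\varepsilon(s)$, then for $s\le s'$,

$$|\chi(s)-\Phi_{s-s'}(\chi(s'))|\le\int_s^{s'}e^{(\lambda-s)/4}|\varepsilon(\lambda)|\,d\lambda.$$

**Proof:** The map $\Phi_s$ has Lipschitz constant at most $e^{|s|/4}$. Sum the increments of $i\mapsto\Phi_{s_k-s_i}(\chi^i)$ in the first case. Differentiate $\lambda\mapsto\Phi_{s-\lambda}(\chi(\lambda))$ in the second. □

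Now let $I=[-5,5]$, let $L(p,u,t)$ be a polynomial which is affine in $u$, and set

**2.3** $$F(p,u)=\int_I L(p,u(t),t)\,dt.$$

Our algorithms represent each component of the control as $S(\theta)$, and update $\theta$ by a map $\Theta$.

**2.4. Assumption:** The maps $S:\mathbb R\to(-1,1)$ and $\Theta:\mathbb R\times[-\lambda_0,\lambda_0]\to\mathbb R$, where $\lambda_0>0$, are continuous. There is a constant $C$ such that

$$|S(\theta)+\operatorname{sgn}\theta|\le Ce^{-|\theta|},\qquad|\Theta(\theta,\lambda)-\theta-\lambda|\le C\lambda^2.\quad\square$$

**2.5. Algorithm Model** ($\delta>0$ and $M\ge1$ are parameters, and $\eta=\delta^3$).

*Step 0:* Choose $p^0$ and a measurable function $\theta^0$ whose components are bounded by $M$. Set $k=0$.

*Step 1:* Set $u_j^k(t)=S(\theta_j^k(t))$ and $\sigma_j^k(t)=\frac{\partial L}{\partial u_j}(p^k,t)$.

*Step 2:* Set $p^{k+1}=p^k-\eta\nabla_pF(p^k,u^k)$ and $\theta_j^{k+1}=\Theta(\theta_j^k,\delta\sigma_j^k)$. Increase $k$ by one and go to Step 1. □

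We also allow a mesh. In that case $I$ is divided into cells of length $\Delta$, the function $\theta^0$ is constant on each cell, and the last argument of $L$ is replaced by the midpoint $\hat t$ of the cell containing $t$. The case $\Delta=0$, $\hat t=t$ is the original model. We write $\tau_k=\eta k$.

## 3. A Cost Function with Prescribed Dynamics.

For $\zeta\in\mathbb R$ and measurable $u:I\to[-1,1]$, let

**3.1** $$\ell(\zeta,u)=\tfrac12\int_I(t-\zeta)u(t)\,dt+\tfrac12(25+\zeta^2).$$

Since $\int_I|t-\zeta|\,dt\le25+\zeta^2$, we have $\ell\ge0$. If $u(t)=-\operatorname{sgn}(t-z)$ with $z\in I$, then $\ell(\zeta,u)=\frac12(\zeta-z)^2$.

Let $\gamma>0$ be small. On $Q$, define

**3.2** $$A_0=1,\qquad A_j(y)=\frac{y_j}{y_j-Y_j(y)}\ \ (1\le j\le d),\qquad B_j=A_j+\gamma\langle\nabla A_j,Y\rangle\ \ (0\le j\le d).$$

Then $\frac45\le A_j\le\frac43$. Put $D_0=1$ and $D_j=(y_j-Y_j)^2$ for $j\ge1$. The functions $N_j=D_j(B_j-\gamma)$ are polynomials.

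The finite dimensional variable is $p=(y,w,\zeta)\in\mathbb R^d\times\mathbb R^{d+1}\times\mathbb R^{d+1}$. We write $q=(y,w)$ and $\zeta'=(\zeta_1,\dots,\zeta_d)$. Let

**3.3** $$G(q;\chi)=\tfrac12|y-\chi|^2+\tfrac12\sum_{j=0}^d\big(D_j(y)w_j^2-N_j(y)\big)^2.$$

For $\chi\in Q$, this function vanishes at $q^*(\chi)=(\chi,w^*(\chi))$, where $w_j^*=(B_j-\gamma)^{1/2}$. At that point the Jacobian of the squared expressions is block triangular, with diagonal blocks the identity and $\operatorname{diag}(2D_jw_j^*)$. Hence $\nabla_q^2G$ is positive definite near $q^*(\chi)$, uniformly in $\chi\in Q$ and in small $\gamma$.

With a further parameter $\beta>0$, our cost is

**3.4** $$F(p,u)=\sum_{j=0}^d\big[\gamma\,\ell(0,u_j)+w_j^2\,\ell(\zeta_j,u_j)\big]+\beta\zeta_0^2\,G(q;\zeta'/\zeta_0).$$

The last term is a polynomial and a sum of squares. Thus $F\ge0$ and $F$ has the form (2.3), with

$$\sigma_j(t)=\tfrac12\big[\gamma\hat t+w_j^2(\hat t-\zeta_j)\big].$$

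A mesh does not change the value of $\ell$ on controls that are constant on cells. We put $p^*(\chi)=(q^*(\chi),(1,\chi))$.

For a sequence generated by (2.5) and $k\ge1$, define

**3.5** $$\alpha_j^k=\frac1k\sum_{i<k}\big(\gamma+(w_j^i)^2\big),\qquad z_j^k=\frac1{k\alpha_j^k}\sum_{i<k}(w_j^i)^2\zeta_j^i.$$

We often omit the index $k$ and mark the next iterate by $+$. Then

**3.6** $$\alpha_j^+=\alpha_j+\frac{\gamma+w_j^2-\alpha_j}{k+1},\qquad z_j^+=z_j+\frac{w_j^2(\zeta_j-z_j)-\gamma z_j}{(k+1)\alpha_j^+}.$$

*Comment:* The control $u_j$ will switch near $z_j$, and $\zeta_j$ will follow $z_j$. By (3.6), $z_j$ then decays at rate $\gamma/\alpha_j$ in the time $\log k$. So $w_j$ regulates the speed of a switching point, while its effect on the bracket in (3.4) is negligible. The last term of (3.4) makes $w$ a function of the ratios $z_j/z_0$, and (3.2) is chosen so that these ratios follow $Y$.

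**3.7. Lemma:** Suppose that $\delta$ is sufficiently small, and that $\frac12\le(w_j^i)^2\le2$ and $|\zeta_j^i|\le5$ for all $j$ and all $i\le k$, where $k\ge1$. Let

$$\omega_k=\min\Big\{1,\ \frac\delta k\sum_{i<k}|\zeta^i|^2+\Delta+\frac M{\delta k}\Big\}.$$

Then, at iteration $k$,

**3.8** $$\Big|\frac{\partial\ell}{\partial\zeta}(\zeta_j,u_j)-(\zeta_j-z_j)\Big|\le C\omega_k,\qquad\ell(\zeta_j,u_j)\le C\big(|\zeta_j-z_j|+\omega_k\big)^2,$$

where $C$ depends only on the constants in (2.4).

**Proof:** We have $|z_j|\le5$. By (3.1), it suffices to prove that, for some $c>0$,

**3.9** $$|u_j(t)+\operatorname{sgn}(t-z_j)|\le Ce^{-c|t-z_j|/\omega_k}.$$

This is trivial if $\omega_k=1$, so suppose $\omega_k<1$. Let $R=k^{-1}\sum_{i<k}|\zeta^i|^2$. The Cauchy–Schwarz inequality gives $z_j^2\le CR$. Consequently,

$$\sum_{i<k}\sigma_j^i=\tfrac12k\alpha_j(\hat t-z_j),\qquad\sum_{i<k}(\sigma_j^i)^2\le Ck(\hat t^2+R)\le Ck(|\hat t-z_j|+R).$$

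Assumption (2.4) now yields

$$\big|\theta_j(t)-\tfrac12\delta k\alpha_j(t-z_j)\big|\le C\delta k\big(\delta|t-z_j|+\omega_k\big).$$

Recall that $\alpha_j\ge\frac12$ and $\delta k\ge1/\omega_k$. When $|t-z_j|$ exceeds a sufficiently large constant multiple of $\omega_k$, it follows that

$$\theta_j(t)\operatorname{sgn}(t-z_j)\ge\frac{|t-z_j|}{8\omega_k}.$$

This gives (3.9) for those $t$. For the remaining $t$, it holds after increasing $C$. □

The next theorem allows small errors in Step 2. They will be used in (4.5).

**3.10. Theorem:** Suppose that (2.1) and (2.4) hold. There exist $\beta,\gamma_0,C>0$ and a positive integer $T$ with the following property. Let $0<\gamma\le\gamma_0$, let $\delta\le\gamma^3/M$ be the reciprocal of a positive integer, and put

$$k_1=T/\eta,\qquad s_k=\gamma\log(k/k_1).$$

Apply (2.5) to (3.4), with $|p^0-p^*(y^*)|\le\gamma$ for some $y^*\in K$. Let $m\ge k_1$ satisfy $\Delta\tau_m^{2\gamma}\le\gamma^3$. For $k<m$, allow an error $b^k$ in $\nabla_pF$ with $|b^k|\le\gamma/(1+\tau_k)$.

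Then $|p^k|\le C$ for $k\le m$, and there is a point $\bar y^m\in\mathcal O$ such that

**3.11** $$|\bar y^m-y^*|\le C\gamma,\qquad|y^k-\Phi_{s_k}(\bar y^m)|\le C\gamma\tau_k^{-\gamma/2}\quad(k_1\le k\le m).$$

If the hypotheses hold for all $m$, then $\bar y^m$ converges to a point $\bar y\in\mathcal O$, uniformly with respect to the initial data. Moreover, $\zeta^k\to0$, $w^k-w^*(y^k)\to0$, and $u_j^k\to-\operatorname{sgn}t$ in $L_2$.

**Proof:** We choose $\beta$, then $T$, then $\gamma_0$. The constants $c_0,C_0,C_1$ are independent of $\beta$ and $T$. Other constants may depend on them. No constant depends on $\gamma,\delta,M,\Delta$ or $m$.

*(a) The initial phase.* Let $\rho_k=\max_{i\le k}|p^i-p^*(y^*)|$. As long as $\rho_k$ is below a small fixed constant, Lemma (3.7) applies, and (3.5) gives

$$z^k=(1,y^*)+O(\rho_k+\gamma).$$

The gradient of the last term in (3.4) vanishes at $p^*(y^*)$. Therefore

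$$\rho_{k+1}\le\rho_k+C\eta(\rho_k+\gamma+\omega_k)\quad(k\ge1),\qquad\rho_1\le C\gamma.$$

Furthermore,

$$\eta\sum_{1\le k<k_1}\omega_k\le C(\delta+\Delta+M\delta^2\log k_1)\le C\gamma.$$

Since $\eta k_1=T$, Gronwall's inequality gives $\rho_{k_1}\le C\gamma$. For small $\gamma_0$, this also justifies the assumed smallness of $\rho_k$.

*(b) The induction hypothesis.* For $k\ge k_1$, define

$$\chi=\frac{(z_1,\dots,z_d)}{z_0},\qquad e=\frac{\zeta-z}{z_0},\qquad r=q-q^*(\chi),\qquad a=\alpha-A(\chi),$$

and let

$$E=\gamma\tau^{-1/2}+\gamma^3\tau^{-\gamma/2}.$$

We shall use the elementary facts

**3.12** $$E^+\ge\Big(1-\frac1{2k}\Big)E,\qquad\frac\gamma k\le E,\qquad\sum_{k\ge k_1}\frac{E_k}k\le C\gamma.$$

By (a), the quantities $e,r,a,\chi-y^*$ and $z_0\tau^\gamma-1$ are all $O(\gamma)$ at $k=k_1$. Suppose that, from $k_1$ up to an index $k<m$,

**3.13** $$\chi\in[1,2]^d,\qquad|e|,|r|,|a|\le\sqrt\gamma,\qquad\tfrac12\le z_0\tau^\gamma\le2.$$

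We shall prove stronger estimates through index $k+1$.

Lemma (3.7) applies, and $k^{-1}\sum_{i<k}|\zeta^i|^2\le C\tau^{-2\gamma}$. The hypotheses on $\delta,\Delta$ and $b$ give

**3.14** $$\omega\le Cz_0E,\qquad|b|+\gamma/\tau\le Cz_0^2E.$$

From (3.6) we also obtain

**3.15** $$\frac{|z^+-z|}{z_0}+|\chi^+-\chi|\le C_0(\gamma+|e|)\frac\eta\tau.$$

*(c) Estimates for $e$ and $r$.* The $\zeta$-gradient of the last term of (3.4) has norm at most $C_0\beta z_0(|e|+|r|)$. Using (3.8), (3.14), (3.15) and $w_j^2\ge\frac12$, we get

$$|e^+|\le(1-\eta/2)|e|+C_0\eta\beta(|e|+|r|)+C_0\frac\eta\tau|e|+C\eta E.$$

Next, $\nabla_qG(q;\zeta'/\zeta_0)$ differs by at most $C_0|e|$ from $\nabla_qG(q;\chi)$. The latter is the product of $r$ with an averaged Hessian, which is symmetric, bounded and uniformly positive definite. The other contributions to $\nabla_qF$ are the terms $2w_j\ell(\zeta_j,u_j)$. By (3.8) and (3.14), they are bounded by $z_0^2(C_0|e|^2+CE)$. Thus, with $\mu=c_0\eta\beta z_0^2$,

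$$|r^+|\le(1-\mu)|r|+C_0\eta z_0^2(\beta|e|+|e|^2)+C_0\frac\eta\tau|e|+C\eta z_0^2E.$$

For $\gamma\le\frac14$, (3.13) implies $\tau z_0^2\ge\sqrt T/4$. Take $\beta$ small, $T$ large and $\sqrt{\gamma_0}\le\beta$. The two inequalities then become

**3.16** $$|e^+|\le\Big(1-\frac\eta4\Big)|e|+\frac\eta4\big(C_1\beta|r|+CE\big),\qquad|r^+|\le(1-\mu)|r|+\mu\big(C_1|e|+CE\big),$$

with $C_1\ge1$. In making these choices we also require

$$4C_1^2\beta\le1,\qquad\frac1{2k}=\frac\eta{2\tau}\le\min\Big\{\frac\eta{16},\frac\mu4\Big\}.$$

Choose a constant $\Lambda\ge4C$, with $C$ as in (3.16), so large that the bounds

**3.17** $$|e|\le\Lambda E,\qquad|r|\le2C_1\Lambda E$$

hold at $k_1$. Whenever they hold, (3.16) gives

$$|e^+|\le(1-\eta/16)\Lambda E,\qquad|r^+|\le(1-\mu/4)\,2C_1\Lambda E.$$

By (3.12), they therefore hold through index $k+1$.

*(d) Estimates for $a$, $z_0$ and $\chi$.* Equations (3.6) and (3.17) give

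**3.18** $$\frac{z_j^+}{z_j}=1-\frac\gamma{(k+1)A_j(\chi)}+\frac{O(E+\gamma|a|)}k.$$

Since $1/A_0-1/A_j(\chi)=Y_j(\chi)/\chi_j$, it follows that

**3.19** $$\chi^+=\chi+\frac{\gamma Y(\chi)}{k+1}+\frac{O(E+\gamma|a|)}k.$$

Hence, by (3.2),

$$A(\chi^+)-A(\chi)=\frac{B(\chi)-A(\chi)}{k+1}+\frac{O(E+\gamma|a|)}k.$$

On the other hand, $\gamma+w_j^2=B_j(\chi)+O(E)$. Subtracting from the first equation in (3.6), we obtain, for small $\gamma_0$,

$$|a^+|\le\Big(1-\frac3{4k}\Big)|a|+\frac{CE}k.$$

By (3.12), $|a|\le CE$ through index $k+1$. Now take logarithms in (3.18) with $j=0$ and sum. This gives $z_0\tau^\gamma=1+O(\gamma)$ through the same index.

Equation (3.19) can now be written as

$$\chi^{i+1}=\Phi_{s_{i+1}-s_i}(\chi^i)+O(E_i/i),\qquad k_1\le i\le k.$$

For every $n\ge k_1$,

**3.20** $$\sum_{i\ge n}e^{(s_{i+1}-s_n)/4}\frac{E_i}i\le C\big(\gamma\tau_n^{-1/2}+\gamma^2\tau_n^{-\gamma/2}\big)\le C\gamma\tau_n^{-\gamma/2}.$$

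Put $\bar y^i=\Phi_{-s_i}(\chi^i)$. Lemma (2.2) shows that $|\bar y^{k+1}-y^*|\le C\gamma$. For small $\gamma_0$, this point lies in a fixed compact subset of $\mathcal O$, and so $\chi^{k+1}\in(1,2)^d$. We have recovered every part of (3.13) at $k+1$, which completes the induction.

*(e) Conclusion.* Lemma (2.2), (3.20) and $|y-\chi|\le|r|$ give (3.11). Suppose the hypotheses hold for all $m$. Then

$$|\bar y^{m+1}-\bar y^m|\le Ce^{s_{m+1}/4}E_m/m,$$

and the right side is summable and independent of the initial data. Finally, $z$, $e$, $r$ and $\omega$ tend to zero. Together with (3.9), this proves the remaining assertions. □

## 4. An Application to Optimal Control Problems.

Consider the following problem with free initial state, where $h^0$ is a polynomial that is affine in $u$:

**4.1** $$\min\Big\{\int_Ih^0(x(t),u(t),t)\,dt\ \Big|\ \dot x=0,\ x(-5)=\xi\in\mathbb R^n,\ |u_j(t)|\le1\text{ for all }j\Big\}.$$

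We substitute $u_j=\psi(v_j)$, where either

$$\psi(v)=\cos v,\quad V=(0,\pi),\qquad\text{or}\qquad\psi(v)=\tfrac12(3v-v^3),\quad V=(-1,1).$$

Let $J(\xi,v)$ be the resulting cost. Its gradient is taken with respect to the scalar product of $\mathbb R^n\times L_2$.

**4.2. Algorithm** ($\vartheta\in(0,1)$ is the backtracking factor).

*Step 0:* Choose $\xi^0$ and a measurable $v^0$ whose components take values in $V$. Set $k=0$.

*Step 1:* Compute $g=\nabla J(\xi^k,v^k)$. If $g=0$, stop.

*Step 2:* Find the largest $\lambda\in\{1,\vartheta,\vartheta^2,\dots\}$ such that

$$J((\xi^k,v^k)-\lambda g)-J(\xi^k,v^k)\le-\frac\lambda4\|g\|_2^2,\qquad\lambda\max_{j,t}\Big|\frac{\partial h^0}{\partial u_j}(\xi^k,t)\Big|\le\frac12.$$

*Step 3:* Set $(\xi^{k+1},v^{k+1})=(\xi^k,v^k)-\lambda g$. Increase $k$ by one and go to Step 1. □

We consider three methods.

(A) Algorithm (4.2) with the cosine. This is Algorithm (5.9) of [12] for two-sided control bounds and no boundary constraints.

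(B) Algorithm (4.2) with the cubic, omitting the second test in Step 2. This is ordinary steepest descent with the Armijo rule, or Algorithm (4.30) of [12], applied to the integral of a polynomial in $(\xi,v,t)$.

(C) Entropic mirror descent with unit steps. Here $\xi$ takes a gradient step and $\operatorname{artanh}u_j^+=\operatorname{artanh}u_j-\partial h^0/\partial u_j$.

**4.3. Theorem:** Suppose that (2.1) holds, and let $\varepsilon\in(0,1)$. There exist a problem (4.1) with $n=3d+2$ and $d+1$ controls, a nonempty open set $U\subset\mathbb R^n$, an affine map $P:\mathbb R^n\to\mathbb R^d$, and constants $\kappa,\nu,k_1>0$ with the following properties. Apply any of (A), (B), (C), starting from $\xi^0\in U$ and a measurable control with $|u_j^0(t)|\le1-\varepsilon$.

(i) The sequence is infinite and bounded in $\mathbb R^n\times L_\infty$. All step sizes equal one, and the controls converge in $L_2$.

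(ii) There is a point $\bar y\in\mathcal O$ such that

**4.4** $$\big|P\xi^k-\Phi_{\kappa\log(k/k_1)}(\bar y)\big|\le\varepsilon\,(k/k_1)^{-\nu}\quad\text{for all }k\ge k_1.$$

(iii) For each such initial control, every $\bar y\in K$ is obtained from some $\xi^0\in U$.

(iv) The map $P$ sends the set of accumulation points of $\{\xi^k\}$ homeomorphically onto the $\omega$-limit set of $\bar y$. Each accumulation point, paired with the limiting control, is optimal for (4.1).

**Proof:** Let $L$ be the integrand of (3.4), and set

$$h^0(x,u,t)=\delta L(\delta x,u,t),\qquad p=\delta\xi.$$

A unit step in $\xi$ is the step $p^+=p-\delta^3\nabla_pF$. Method (C) is therefore the model (2.5), with $S=-\tanh$ and $\Theta(\theta,\lambda)=\theta+\lambda$.

For (A) and (B), a unit step gives $v_j^+=v_j-\lambda\psi'(v_j)$ with $\lambda=\delta\sigma_j$. Define $\theta$ on $V$ by $d\theta/dv=-1/\psi'(v)$, with $\theta=0$ at the midpoint. For $0\le s\le1$ and small $\lambda$,

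$$\psi'(v-s\lambda\psi'(v))=\psi'(v)(1+O(\lambda)),$$

uniformly in $v\in V$. Hence the step remains in $V$, and integration gives $\theta^+=\theta+\lambda+O(\lambda^2)$. For the cosine, $u=-\tanh\theta$. For the cubic, $v=-\tanh(3\theta/2)$. Thus (2.4) holds in all three cases. The condition on $u^0$ bounds $\theta^0$ by a constant $M$ depending only on $\varepsilon$.

Apply Theorem (3.10), with $\Delta=0$ and $b^k=0$, to a compact neighborhood $K'\subset\mathcal O$ of $K$. Let

$$U=\{\xi:\ |\delta\xi-p^*(y^*)|<\gamma\text{ for some }y^*\in K'\}.$$

Let $P\xi$ be the $y$-component of $\delta\xi$, expressed in the original coordinates.

The sequence with unit steps has $|p^k|\le C$. On this region, $\partial h^0/\partial u$ and all second derivatives of the integrand of $J$ in $(\xi,v)$ are $O(\delta)$. A unit step therefore decreases $J$ by at least $(1-C\delta)\|g\|_2^2$, and passes both tests in Step 2. The gradient never vanishes, because $\psi'\ne0$ on $V$ and $\sigma_j$ has positive slope in $t$. Assertions (i) and (ii) now follow from (3.10) when $\gamma$ is small enough.

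For (iii), fix $u^0$ and take $p^0=p^*(y^*)$. Each $\bar y^m$ is continuous in $y^*$, so their uniform limit $\bar y(y^*)$ is continuous. It lies within $C\gamma$ of $y^*$. Given $y\in K$, the map

$$y^*\mapsto y+y^*-\bar y(y^*)$$

sends the closed ball of radius $C\gamma$ about $y$ into itself. For small $\gamma$ this ball lies in $K'$. Brouwer's theorem gives a fixed point, at which $\bar y(y^*)=y$.

Finally, the accumulation points of $\{p^k\}$ are exactly the points $(y,w^*(y),0)$ with $y$ in the $\omega$-limit set of $\bar y$. At these points, with $u_j=-\operatorname{sgn}t$, the nonnegative cost (3.4) vanishes. This proves (iv). □

One more control destroys the optimality of the accumulation points. For problem (4.1), the maximum principle, in either its full or its differential form, requires the vanishing of

$$\Gamma(\xi,u)=\int_I\Big[h^0(\xi,u(t),t)-\min_{|u_j'|\le1}h^0(\xi,u',t)\Big]dt.$$

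On a mesh we use controls that are constant on cells, and replace $t$ by $\hat t$ in $h^0$, both in the algorithms and in $\Gamma$.

**4.5. Theorem:** Let $\varepsilon\in(0,1)$ and $R>0$. There exist a problem (4.1) with eight states and four controls, a nonempty open set $U$, and constants $c,k_2>0$ such that the following hold for (A), (B) and (C), whenever $\xi^0\in U$ and $|u_j^0|\le1-\varepsilon$.

(i) The iterates are bounded in $\mathbb R^8\times L_\infty$ and relatively compact in $\mathbb R^8\times L_2$, and $\Gamma(\xi^k,u^k)\ge c$ for all $k\ge k_2$. No accumulation point satisfies the maximum principle for (4.1).

(ii) On a uniform mesh with $N$ cells, for all sufficiently large $N$, we have $\Gamma(\xi^k,u^k)\ge c$ whenever $k_2\le k\le N^R$.

**Proof:** Let $Y$ be a slow rotation about $(\frac32,\frac32)$, and let $\mathcal O$ be the annulus about that point with radii $\frac18$ and $\frac14$. Fix $\gamma$ as in the preceding proof, with $2\gamma R<1$. The first coordinate is nonconstant on every arc of an orbit. By compactness, there is $\varrho\in(0,1)$ such that

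**4.6** $$\int_{1/2}^1\big(\Phi_{\gamma\log\lambda}(y)_1-t\big)^2d\lambda\ge4\varrho^2\quad\text{for all }y\in\overline{\mathcal O},\ t\in I.$$

Add to $F$ the term

**4.7** $$\mu\int_I\big[(y_1-t)^2-\varrho^2\big](1+u_3(t))\,dt,$$

where $\mu\in(0,1)$ is now a constant. Define $h^0$ and $U$ as before. The effect of (4.7) on the original variables is an error in $\nabla_pF$ satisfying

$$|b^k|\le C\mu\|1+u_3^k\|_\infty.$$

We show by induction that $|b^m|\le\gamma/(1+\tau_m)$, as long as $\Delta\tau_m^{2\gamma}\le\gamma^3$.

Suppose this holds at all earlier indices. Then $p^m$ is bounded, by part (a) of the proof of (3.10) if $m<k_1$, and by (3.10) itself otherwise. Apply (3.11) for $m/2\le k<m$, and compare the resulting Riemann sum with (4.6). This gives a number $T_2\ge2T$, independent of $\mu$ and $\delta$, such that

$$\frac1m\sum_{k<m}\big[(y_1^k-t)^2-\varrho^2\big]\ge2\varrho^2\quad\text{for all }t\in I,\text{ if }\tau_m\ge T_2.$$

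Choose $\mu$ so small that the required bound on $b^m$ is automatic for $\tau_m\le T_2$. For $\tau_m\ge T_2$ and small $\delta$, Assumption (2.4) gives

$$\theta_3^m(t)\ge-M+\delta\mu m(2\varrho^2-C\delta)\ge-M+\mu\varrho^2\tau_m/\delta^2.$$

Hence

$$\|1+u_3^m\|_\infty\le C\exp(M-\mu\varrho^2\tau_m/\delta^2).$$

For sufficiently small $\delta$, this gives the required bound on $b^m$ and also gives $u_3^m\le0$. The induction is complete. Unit steps are accepted for the same reason as before.

Now let $\tau_k\ge T_2$ and $\Delta\le\varrho/2$. On the interval $|t-y_1^k|\le\varrho/4$, the coefficient of $u_3$ in $h^0$ is at most $-\frac34\delta\mu\varrho^2$. The minimizing value of $u_3$ there is $1$, whereas $u_3^k\le0$. Therefore

$$\Gamma(\xi^k,u^k)\ge\tfrac38\delta\mu\varrho^3.$$

Without a mesh, the states are bounded and the controls converge in $L_2$. Since $\Gamma$ is continuous, (i) follows. With $\Delta=10/N$, the condition $\Delta\tau_m^{2\gamma}\le\gamma^3$ holds for all $m\le N^R$ when $N$ is large. This proves (ii). □

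**4.8. Remark:** The proof of Lemma (5.22) in [12] selects, in its (5.32), a further subsequence along which the control moves toward its bound. Such a subsequence need not exist. Here $u_3^k(t)\to-1$, yet it moves away from $-1$ whenever $|y_1^k-t|<\varrho$. Stationarity in the substituted variables, which is the main theorem of [12], is unaffected. □

**4.9. Remark:** A free initial state is not essential if the data may be piecewise polynomial in $t$. Prepend the interval $[-6,-5]$, with zero cost, $x(-6)=0$, and $\dot x=\tilde u$ for an unconstrained control $\tilde u$. Gradient steps in $\tilde u$ change $\xi=\int\tilde u$ exactly as above. □

## 5. An Extension to Quadratic Costs.

Let $\Omega$ be a box and let $H(x,x')$ be a symmetric polynomial. Write $Hu(x)=\int_\Omega H(x,x')u(x')\,dx'$. Consider minimizing the quadratic cost $\int_\Omega uHu$ over probability densities. The substitution $u=w^2$ turns this into a problem on the unit sphere of $L_2$. Up to a constant factor in time, its gradient flow is

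**5.1** $$\frac{\partial u}{\partial\tau}=-u\Big(Hu-\int_\Omega uHu\Big).$$

This is the Fisher–Rao gradient flow of the cost. It is also the selection, or replicator, equation with symmetric fitness $-H$; see [10]. Since $H$ is continuous and bounded, positive continuous initial densities give global solutions, which depend continuously on the initial density.

**5.2. Theorem:** Suppose that (2.1) holds. There exist a box $\Omega\subset\mathbb R^{d+1}$, a symmetric polynomial $H$, an affine map $P$, constants $\kappa,c>0$, and a nonempty set $\mathcal U$ of positive continuous probability densities, relatively open in the supremum norm, with the following property. For every solution of (5.1) starting in $\mathcal U$, there is $\bar y\in\mathcal O$ such that

**5.3** $$\int_\Omega\big|Px-\Phi_{\kappa\log(c\log\tau)}(\bar y)\big|\,u(\tau,x)\,dx\to0\quad\text{as }\tau\to\infty.$$

Every $\bar y\in K$ occurs.

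**Proof:** Let $\Omega=[0,1]\times Q$, with points $x=(z,y)$, and let $Px=y$. Put

$$\mathcal A(y,y')=\langle y-y',Y(y)+Y(y')\rangle,$$

**5.4** $$H(x,x')=\tfrac12(z-z')^2+\tfrac14(z^4+z'^4)+\tfrac12z^3z'^3|y-y'|^2+\tfrac14z^2z'^2(z^2-z'^2)\mathcal A(y,y').$$

Both $z^2-z'^2$ and $\mathcal A$ are antisymmetric, so $H$ is symmetric.

We shall choose $z_*>0$ small and then $T$ large. Constants below are independent of both. Let $K'\subset\mathcal O$ be a compact neighborhood of $K$. The set $\mathcal U$ consists of the densities proportional to

$$\exp\big(-TH(x,x_*)+g(x)\big),\qquad x_*=(z_*,y^*),\quad y^*\in K',$$

where $g$ is continuous and $\|g\|_\infty<1$. We start the solution at time $T$. This shift does not affect (5.3).

Let $\mu_\tau=u(\tau,x)\,dx$ for $\tau\ge T$, and let $\mu_\tau$ be the unit mass at $x_*$ for $0\le\tau<T$. Define

$$\nu_\tau=\frac1\tau\int_0^\tau\mu_{\tau'}\,d\tau',\qquad W_\tau(x)=\int H(x,x')\,d\nu_\tau(x').$$

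By (5.1), $u(\tau,\cdot)$ is proportional to $\exp(-\tau W_\tau+g)$. Let $(Z,\chi)$ be the mean of $\nu_\tau$. Then

**5.5** $$\tau\dot Z=\int(z-Z)\,d\mu_\tau,\qquad\tau\dot\chi=\int(y-\chi)\,d\mu_\tau.$$

We claim that, at all times,

**5.6** $$0<Z\le z_*,\quad\chi\in[1,2]^d,\quad\|z-Z\|_{L_6(\mu_\tau)}\le2Z^3,\quad\|y-\chi\|_{L_6(\mu_\tau)}\le Z^2.$$

This is trivial before $T$. Suppose that it holds before some time $\tau\ge T$. We derive stronger estimates at time $\tau$.

*(a) Moments of the past.* Equations (5.5) and (5.6) give

**5.7** $$Z^{-2}\le z_*^{-2}+4\log(\tau/T).$$

For $\tau'=\tau e^{-\lambda}$, they also give $Z(\tau')\le Ze^{2z_*^2\lambda}$ and

$$|Z(\tau')-Z|\le2\lambda Z^3e^{6z_*^2\lambda},\qquad|\chi(\tau')-\chi|\le\lambda Z^2e^{4z_*^2\lambda}.$$

Now $\nu_\tau=\int_0^\infty\mu_{\tau e^{-\lambda}}e^{-\lambda}\,d\lambda$. If $36z_*^2\le\frac12$, we can therefore write

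**5.8** $$z'=Z(1+Z^2a),\qquad y'=\chi+Z^2b,$$

where, under $\nu_\tau$, the variables $a$ and $b$ have mean zero and sixth moments at most $C$.

*(b) The minimum of $W_\tau$.* From (5.4) and (5.8), uniformly on $\Omega$,

$$\partial_zW_\tau=z-Z+z^3+O\big(Z^2(z+Z)^3\big).$$

Put $\hat z=Z-Z^3$. For $z\le2Z$, this derivative equals $(z-\hat z)(1+O(Z^2))+O(Z^5)$. For $z\ge2Z$, it is at least $Z$. Thus there is $C_2\ge1$ such that

**5.9** $$\operatorname{sgn}(z-\hat z)\,\partial_zW_\tau\ge Z^5\quad\text{if }|z-\hat z|\ge C_2Z^5.$$

Next suppose that $|z-\hat z|\le2C_2Z^5$. The third term of (5.4) contributes

$$Z^6\big[y-\chi+O(Z^4+Z^2|y-\chi|)\big]$$

to $\nabla_yW_\tau$, because $b$ has mean zero. For the fourth term we use

$$\tfrac14z^2z'^2(z^2-z'^2)=Z^6\big[-\tfrac12Z^2(1+a)+O(Z^4(1+a^4))\big],$$

$$\nabla_y\mathcal A(y,y')=2Y(\chi)+O(|y-\chi|+Z^2|b|).$$

Multiply these expressions and integrate, recalling that $a$ has mean zero. With $\hat y=\chi+Z^2Y(\chi)\in Q$, the two contributions add up to

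$$\nabla_yW_\tau=Z^6\big[y-\hat y+O(Z^4+Z^2|y-\hat y|)\big].$$

Hence there is $C_3\ge1$ such that the derivative of $W_\tau$ in the unit direction away from $\hat y$ is at least $Z^{10}$ whenever $|y-\hat y|\ge C_3Z^4$.

*(c) Concentration.* Integrating this last bound and (5.9) along segments, we find that $W_\tau\ge\min W_\tau+Z^{14}$ outside the set

$$\{|z-\hat z|\le2C_2Z^5,\ |y-\hat y|\le2C_3Z^4\}.$$

The functions $W_\tau$ are uniformly Lipschitz, so

$$\int_\Omega e^{-\tau(W_\tau-\min W_\tau)}\,dx\ge C^{-1}\tau^{-d-1}.$$

The $\mu_\tau$-mass outside that set is therefore at most $C\tau^{d+1}e^{-\tau Z^{14}}$. By (5.7), this is at most $Z^{30}$ if $T$ is large enough in terms of $z_*$. Consequently,

**5.10** $$\|z-Z+Z^3\|_{L_6(\mu_\tau)}\le CZ^5,\qquad\|y-\chi-Z^2Y(\chi)\|_{L_6(\mu_\tau)}\le CZ^4.$$

*(d) The limiting flow.* For small $z_*$, (5.10) gives the last two inequalities of (5.6) strictly. By (5.5), on $[T,\tau]$,

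$$\tau\dot Z=-Z^3+O(Z^5)<0,\qquad\tau\dot\chi=Z^2Y(\chi)+O(Z^4).$$

In the time $s=\log(z_*/Z)$, this becomes

**5.11** $$\frac{d\chi}{ds}=Y(\chi)+O(z_*^2e^{-2s}),\qquad\chi|_{s=0}=y^*.$$

By Lemma (2.2), $\Phi_{-s}(\chi)$ lies within $Cz_*^2$ of $y^*$, and hence in a fixed compact subset of $\mathcal O$. Thus $\chi\in(1,2)^d$. By continuity, (5.6) persists beyond $\tau$. This proves the claim for all times.

The equation for $Z$ now gives $Z^{-2}\sim2\log\tau$, so that

$$s=\tfrac12\log(2z_*^2\log\tau)+o(1).$$

Lemma (2.2) and (5.11) show that $\Phi_{-s}(\chi)$ converges to some $\bar y\in\mathcal O$, uniformly in the initial data, and that $\chi-\Phi_s(\bar y)\to0$. Together with (5.10), this proves (5.3).

For $g=0$, the map $y^*\mapsto\bar y$ is continuous and within $Cz_*^2$ of the identity. The fixed point argument used for (4.3)(iii) shows that its image contains $K$. □

Taking $Y$ to be a rotation and $\mathcal O$ an annulus gives the following consequence.

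**5.12. Corollary:** There is a symmetric polynomial kernel on a three dimensional box, and a nonempty open set of positive continuous initial densities, for which no solution of (5.1) converges weakly. □

## Conclusion.

Polynomial data, bounded and relatively compact iterates, and sufficient decrease at every step do not make a gradient method converge in optimal control. The iterates can follow any flow satisfying (2.1). With Valentine's substitution they can also stay away from every extremal. Convergence on each fixed mesh does not remove the difficulty, since the failure lasts longer as the mesh is refined.

Our examples are stable under changes of the starting point. We do not claim stability under changes of the cost. The costs are also not jointly convex, so the results do not bear on the linear rate anticipated in [12] for convex problems. We do not know whether a linear-quadratic control problem can show the same behavior, or whether the simulation can run faster than logarithmic time.

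## References

[1] P.-A. ABSIL, R. MAHONY and B. ANDREWS, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531–547.

[2] I. ANAGNOSTIDES, I. PANAGEAS, N. PATRIS and T. SANDHOLM, Follow the regularized leader does not converge in constrained optimization, arXiv:2610.35004, 2026.

[3] G. P. ANDRADE, R. FRONGILLO and G. PILIOURAS, Learning in matrix games can be arbitrarily complex, arXiv:2103.03405, 2021.

[4] H. CHEN, J. FAN and A. M.-C. SO, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536, 2026.

[5] K. DING and K.-C. TOH, On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem, arXiv:2507.15264, 2025.

[6] K. DING and K.-C. TOH, Non-KKT accumulation in entropic mirror descent, preprint, 2026 (cited from memory; no result of it is used).

[7] V. GRANDJEAN, Gradient trajectories for plane singular metrics I: oscillating trajectories, Demonstratio Math. 47 (2014).

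[8] S. ŁOJASIEWICZ, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria 1982–1983, Università di Bologna, 1984, 115–117.

[9] V. LOSERT and E. AKIN, Dynamics of games and genes: discrete versus continuous time, J. Math. Biol. 17 (1983), 241–251.

[10] J. OECHSSLER and F. RIEDEL, Evolutionary dynamics on infinite strategy spaces, Economic Theory 17 (2001), 141–162.

[11] S. PARK and R. L. PEGO, Convergence and nonconvergence in a nonlocal gradient flow, J. London Math. Soc. 111 (2025).

[12] O. PIRONNEAU and E. POLAK, A dual method for optimal control problems with initial and final boundary constraints, Memorandum ERL-M299, University of California, Berkeley, 1971.

[13] A. SCAGLIOTTI, A gradient flow equation for optimal control problems with end-point cost, arXiv:2107.00556, 2021.

[14] L. SIMON, Asymptotics for a class of non-linear evolution equations, with applications to geometric problems, Ann. of Math. 118 (1983), 525–571.
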